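# Lower bounds for the finite element discretization of an optimal control problem for equations with *p*-structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hirn and Wollner estimated the finite element error in the optimal cost of a control problem governed by an equation with $p$-structure. For $p\le2$ they obtained order one. We show that this order cannot be improved in their class of operators. On shape-regular polar meshes of a disc, and for every $p>1$, each prescribed rate $o(h)$ fails for some isotropic potential arbitrarily close to the model potential. For $p\le 2$ (with $p\ge6/5$ in three dimensions), it also fails on each prescribed sequence of quasi-uniform meshes, for a generic small anisotropic perturbation of the $p$-Laplacian. For the $p$-Laplacian itself with $p>2$, we construct a problem with a unique, smooth optimal control whose cost error on the polar meshes is at least $ch^{p/(p-1)}$.

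**Keywords:** $p$-Laplacian, optimal control, finite element method, lower error bounds, Pohozaev identity

**MSC 2020:** 49M25, 65N15, 65N30, 35J92

## 1 Introduction

Let $\alpha>0$, $u_d\in L^2(\Omega)$ and $q_a<0<q_b$. We ask how accurately linear finite elements can approximate the problem

$$\text{Minimize}\quad J(q,u):=\tfrac12\|u-u_d\|_2^2+\tfrac\alpha2\|q\|_2^2 \tag{1.1a}$$

subject to

$$-\operatorname{div}S(\nabla u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad q_a\le q\le q_b. \tag{1.1b}$$

Here $\Omega\subset\mathbb R^d$ is a convex polytope with $d\in\{2,3\}$, or a bounded convex planar domain of class $C^2$. The field $S$ has $(p,\varepsilon)$-structure (Assumption 2.1), and we always suppose $p>1$ and $p\ge\frac{2d}{d+2}$. The model operator is

$$S(\xi)=(\varepsilon^2+|\xi|^2)^{\frac{p-2}2}\xi,\qquad\varepsilon\ge0. \tag{1.2}$$

For the state equation, first-order estimates in the natural distance are given in [8, 10]. For smooth nondegenerate operators, duality gains a further order in $L^2$; see [9]. Optimality conditions for control problems of this type go back to [2]. Error estimates for quasilinear control problems whose coefficients depend on the state, rather than on its gradient, can be found in [3, 5]. The work closest to ours is that of Hirn and Wollner [12]. Under a regularity hypothesis, they prove for the continuous and discrete optimal values that

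$$|\bar J-\bar J_h|\le c\begin{cases}h^{\min\{1,2/p\}}&\text{for variational discretization},\\ h^{\min\{1,1/(p-1)\}}&\text{for piecewise constant controls}.\end{cases}\tag{1.3}$$

Their proof avoids the adjoint state and bounds the $L^2$-error of the state by the error of its gradient. Since the linear problem admits order two, one might expect a duality argument to improve (1.3) substantially. We are not aware of published lower bounds for this problem. We prove three, each valid for both control discretizations.

(a) Take polar meshes of the disc and any $p>1$, $\varepsilon\ge0$. Every prescribed rate $o(h)$ fails for some isotropic potential operator arbitrarily $C^1$-close to (1.2). For perturbations of class $C^{1,\theta}$, $0<\theta<1$, no order above $1+\theta$ holds in general (Theorem 5.1).

(b) For the unperturbed $p$-Laplacian with $p>2$, the error on these meshes can be at least $ch^{p/(p-1)}$ for all small $h$, even though the optimal control and the optimal flux are $C^\infty$ (Theorem 5.2).

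(c) Let $p\le2$ and fix any sequence of meshes with $N_k\to\infty$ cells. For a suitable constant $u_d$, every prescribed rate $o(N_k^{-1/d})$ fails for a generic small anisotropic perturbation of the $p$-Laplacian (Theorem 6.2).

We also observe that the hypotheses of [12] give order one for $p>2$ (Proposition 2.4). Thus one is the exact worst-case order for every $p$ under these hypotheses, where regularity is understood in the form used in [12], that is, for admissible controls. We do not prove a matching upper bound in (b). We make no claim about the unperturbed operator (1.2) when $p\le2$ or $\varepsilon>0$.

Because (1.1) is not convex, the main task in (a) and (b) is to identify a global minimizer. Ahmad Ali, Deckelnick and Hinze [1] do this for semilinear equations by absorbing a Taylor remainder into the quadratic terms of the cost. In our examples the remainder of $S$ is too large for that. We combine their idea with a Pohozaev identity (cf. [16]), which replaces the remainder of $S$ by that of its potential. The discretization error is then bounded below by an error of the midpoint rule. In (b), that error is of the type studied by Navot [14]. For (c) we use fooling functions, as in Bakhvalov's lower bounds for quadrature (see [15]), together with the Alexandrov–Bakelman–Pucci argument. Proving sharpness by condensation of singularities is classical; see [6, 7].

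Section 2 collects the assumptions and verifies them for our operators. Section 3 constructs control problems with known solution, and Section 4 discretizes them. The lower bounds are proved in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_\nu$ and $\|\cdot\|_{k,\nu}$ for the norms of $L^\nu(\Omega)$ and $W^{k,\nu}(\Omega)$, $(\cdot,\cdot)$ for the $L^2$ product, and $p'=p/(p-1)$. The symbols $\lesssim$ and $\sim$ hide constants independent of the mesh size and of the control.

Let $\mathcal Q_{\rm ad}$ be the set of controls with $q_a\le q\le q_b$, and let $u(q)\in W^{1,p}_0(\Omega)$ be the state belonging to $q$. The discrete state $u_h(q)$ is the Galerkin solution among the continuous piecewise affine functions with zero boundary values. If $\partial\Omega$ is curved, the mesh covers an inscribed polygon $\Omega_h$ and these functions are extended by zero.

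Problem (P) is (1.1), with optimal value $\bar J$. Problem $(\mathrm P_h)$ minimizes $J(q,u_h(q))$ either over $\mathcal Q_{\rm ad}$ or over its cellwise constant members, and has optimal value $\bar J_h$. The minima are attained, and all continuous and discrete states are uniformly bounded in $W^{1,p}_0(\Omega)\subset L^2(\Omega)$; see [12, Sections 7.3 and 7.4].

### 2.2 Properties of the nonlinear operator

**Assumption 2.1.** The field $S\in C^0(\mathbb R^d,\mathbb R^d)$ is $C^1$ outside the origin, $S(0)=0$, and for $\xi\neq0$

$$\eta\cdot DS(\xi)\eta\ge C_0(\varepsilon+|\xi|)^{p-2}|\eta|^2,\qquad |DS(\xi)|\le C_1(\varepsilon+|\xi|)^{p-2}.$$

We call $S$ *isotropic* if $S(\xi)=\Phi'(|\xi|)\xi/|\xi|$, where $\Phi\in C^1(\mathbb R)\cap C^2(\mathbb R\setminus\{0\})$ is even, $\Phi(0)=0$ and $\Phi''(t)\sim(\varepsilon+|t|)^{p-2}$. Such fields satisfy Assumption 2.1.

With $F(\xi)=(\varepsilon+|\xi|)^{(p-2)/2}\xi$, we have by [12, Lemma 7.2.2]

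$$\begin{aligned}(S(\xi)-S(\eta))\cdot(\xi-\eta)&\sim|S(\xi)-S(\eta)||\xi-\eta|\\&\sim|F(\xi)-F(\eta)|^2\sim(\varepsilon+|\xi|+|\eta|)^{p-2}|\xi-\eta|^2 .\end{aligned}\tag{2.1}$$

For $p\le2$ and $u,v$ in a bounded subset of $W^{1,p}(\Omega)$, [12, Lemma 7.2.3] gives

$$\|\nabla(u-v)\|_p\lesssim\|F(\nabla u)-F(\nabla v)\|_2. \tag{2.2}$$

### 2.3 Regularity assumption

The hypothesis [12, Assumption 7.2.4] enters the proof of (1.3) only through the following consequence.

**Assumption 2.2.** The norms $\|S(\nabla u(q))\|_{1,2}$ and $\|u(q)\|_{2,2}$ are bounded uniformly for $q\in\mathcal Q_{\rm ad}$.

To verify it, we use two known results.

- If $S$ is isotropic, $\Omega$ is bounded and convex, and $q\in L^2(\Omega)$, then $\|S(\nabla u(q))\|_{1,2}\lesssim\|q\|_2$ (Cianchi and Maz'ya [4]).
- Under Assumption 2.1, bounded weak solutions with bounded right-hand side are locally $C^1$. Their interior gradient bounds depend only on these two bounds and on the structure constants (Tolksdorf [17]).

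Besides isotropic fields, we consider

$$S_m(\xi):=(1+m(\xi))|\xi|^{p-2}\xi,\qquad m\in\mathcal M:=\{m\in C^1(\mathbb R^d):\ m=0\text{ outside }B,\ \|m\|_{C^1}<\delta\}, \tag{2.3}$$

where $B$ is an open ball with $0\notin\overline B$. For small $\delta$, these fields satisfy Assumption 2.1 with $\varepsilon=0$ and uniform constants.

**Lemma 2.3.**

(i) *Under Assumption 2.1, $u(q)\in C^1(\Omega)$ and $\|u(q)\|_{1,\infty}\le L$ for all $q\in\mathcal Q_{\rm ad}$. The constant $L$ depends on $S$ only through $p,\varepsilon,C_0,C_1$.*

(ii) *Assumption 2.2 holds if $S$ is isotropic and either $p\le2$ or $\varepsilon>0$.*

(iii) *Assumption 2.2 holds for all $S_m$, $m\in\mathcal M$, if $p\le2$ and $\delta$ is small.*

*Proof.* (i) Let $\nu$ be the inner unit normal of a supporting hyperplane at $x_0\in\partial\Omega$, and let $\Lambda=\max\{-q_a,q_b\}$. The map $s\mapsto S(s\nu)\cdot\nu$ is an increasing bijection of $\mathbb R$. Define $g_\pm$ by

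$$g_\pm(0)=0,\qquad S(g_\pm'(t)\nu)\cdot\nu=\pm\Lambda(\operatorname{diam}\Omega-t).$$

The functions $g_\pm((x-x_0)\cdot\nu)$ solve the differential equation with right-hand side $\pm\Lambda$. Comparison gives $|u(x)|\lesssim d_x:=\operatorname{dist}(x,\partial\Omega)$. Now apply the interior estimate to $u(x+d_x\,\cdot)/d_x$ on the unit ball.

(ii) The flux estimate is the one from [4]. By (2.1), $|\xi-\eta|\lesssim|S(\xi)-S(\eta)|$ for $|\xi|,|\eta|\le L$. The bound on $\|u\|_{2,2}$ follows by taking difference quotients.

(iii) Write $S_m=S_0+T\circ S_0$, where $T\in C^1_c$ and $|DT|\lesssim\delta$. For $f\in L^2(\Omega)$, let $v_f\in W^{1,p}_0(\Omega)$ solve $-\operatorname{div}S_0(\nabla v_f)=f$. By [4], for small $\delta$ the map

$$f\mapsto q+\operatorname{div}T(S_0(\nabla v_f))$$

sends the ball $\{\|f\|_2\le2\|q\|_2\}$ into itself.

This map is weakly continuous. Indeed, if $f_k\rightharpoonup f$, a subsequence of $S_0(\nabla v_{f_k})$ converges weakly in $W^{1,2}$ and almost everywhere. Then $\nabla v_{f_k}$ converges almost everywhere and is bounded in $L^p$. Its limit is $\nabla v_f$ by uniqueness.

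The Schauder–Tychonoff theorem yields a fixed point $f$, and $v_f=u(q)$. Hence $S_0(\nabla u)$ and $S_m(\nabla u)$ are bounded in $W^{1,2}$. We conclude as in (ii). ∎

Our lower bounds are to be compared with the following estimate.

**Proposition 2.4.** *Under Assumptions 2.1 and 2.2, both discretizations satisfy $|\bar J-\bar J_h|\le ch$ on shape-regular meshes. If $p>2$, these assumptions force $\varepsilon>0$, and $c$ may depend on $\varepsilon$.*

*Proof.* For $p\le2$ this is (1.3).

Suppose $p>2$ and $\varepsilon=0$. Fix $0\ne v\in C_c^\infty((0,1)^d)$ and put $v_k=\gamma k^{-p'}\sum_iv(kx-i)$. The sum runs over those $i\in\mathbb Z^d$ for which $k^{-1}(i+(0,1)^d)\subset\Omega$. Then

$$|\operatorname{div}S(\nabla v_k)|\lesssim|\nabla v_k|^{p-2}|\nabla^2v_k|\lesssim\gamma^{p-1}.$$

For small $\gamma>0$, each $v_k$ is therefore the state of an admissible control. But $\|\nabla^2v_k\|_2\sim\gamma k^{2-p'}\to\infty$, which contradicts Assumption 2.2.

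If $p>2$ and $\varepsilon>0$, then (2.1) gives $|\xi-\eta|\lesssim|F(\xi)-F(\eta)|$. The estimate $\|F(\nabla u(q))-F(\nabla u_h(q))\|_2\lesssim h$ of [12, Corollary 7.6.3] thus implies $\|u(q)-u_h(q)\|_2\lesssim h$. Let $\Pi_h$ denote cellwise averaging. By monotonicity,

$$\|u(q)-u(\Pi_hq)\|_2\lesssim\|q-\Pi_hq\|_{-1,2}\lesssim h.$$

Since $\|\Pi_hq\|_2\le\|q\|_2$, the claim follows by inserting the averaged optimal control into $(\mathrm P_h)$ and the discrete optimal control into (P). ∎

## 3 An optimal control problem with known solution

In Sections 3–5, $\Omega$ is the unit disc, $q_a=-1$, $q_b=1$, and $S$ is isotropic. We identify radial functions with their profiles in $r=|x|$. We put $\psi:=(\Phi')^{-1}$ and $A:=(\frac14,\frac34)$.

Fix $\bar q\in C^\infty([0,1])$ with $|\bar q|\le1$ and

$$\bar q=-1\text{ on }[0,\tfrac15],\qquad \bar q=1\text{ on }A,\qquad \bar q\ge0\text{ on }[\tfrac34,1],\qquad \bar q=0\text{ near }1.$$

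The radial flux and the state $\bar u=u(\bar q)\in C^1(\overline\Omega)$ are

$$\sigma(r)=-\frac1r\int_0^rt\bar q(t)\,dt,\qquad \bar u(r)=-\int_r^1\psi(\sigma(t))\,dt.$$

On $[0,\frac15]$ we have $\sigma=r/2$. Since $-\frac1{50}+\frac12(\frac1{16}-\frac1{25})<0$, the flux stays positive on $[\frac15,\frac14]$. Consequently,

$$\sigma(r)=\frac{r_*^2-r^2}{2r},\qquad \sigma'=-1-\frac\sigma r\qquad\text{on }A, \tag{3.1}$$

with some $r_*\in(\frac14,\frac12)$. The only zeros of $\sigma$ are $0$ and $r_*$.

Choose $s_0>0$ so small that $K:=\{|\sigma|\le s_0\}\subset[0,\frac15)\cup A$. Then $K$ consists of two compact intervals, and $|\sigma'|\ge\frac12$ on $K$. Neither $\sigma$ nor $s_0$ depends on $\Phi$.

**Assumption 3.1.** There is a compact set $Z\subset[-s_0,s_0]$ with $0\in Z$ and $\psi\in C^\infty(\mathbb R\setminus Z)$. A function $\zeta\in C_c^\infty(A)$ is given whose derivative vanishes near $\sigma^{-1}(Z)$.

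Choose $\chi\in C_c^\infty(A)$, constant near $K\cap A$, with

$$\chi\ge(1+\|\bar u'\|_\infty)|\zeta|. \tag{3.2}$$

Put $y:=\bar q+\chi$, so that $y'=0$ near $K$. Define

$$w:=\frac{y'+\zeta'\psi(\sigma)}{\psi'(\sigma)}+\zeta\sigma',\qquad f:=-\frac{(rw)'}r,\qquad u_d:=\bar u+\alpha f. \tag{3.3}$$

The quotient in $w$ is understood to be zero near $\sigma^{-1}(Z)$. Thus $w,f\in C_c^\infty(0,1)$ and $u_d\in C^1(\overline\Omega)$.

For all $q\in L^2(\Omega)$ and $u\in W_0^{1,p}(\Omega)$, expanding the squares gives

$$J(q,u)-J(\bar q,\bar u)=\tfrac12\|u-\bar u\|_2^2+\tfrac\alpha2\|q-\bar q\|_2^2+\alpha\,\ell(q,u), \tag{3.4}$$

where

$$\ell(q,u):=(\bar q,q-\bar q)-(f,u-\bar u).$$

**Lemma 3.2.** *Let Assumption 3.1 hold. There is a constant $c_0$, independent of $\alpha$, such that for $q\in\mathcal Q_{\rm ad}$ and $u=u(q)$,*

$$\ell(q,u)\ge-c_0\|q-\bar q\|_2\|u-\bar u\|_2 .$$

*If $q=1$ for $|x|\in A$, then also $|\ell(q,u)|\le c_0\|q-\bar q\|_2\|u-\bar u\|_2$.*

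*Proof.* Subscripts $r$ and $\perp$ denote radial and angular components. The state $u$ minimizes $\int_\Omega\Phi(|\nabla v|)-qv\,dx$. We differentiate this energy at $t=0$ along $v=u(x+t\zeta x/|x|)$. After a change of variables in the first term, this requires only $u\in W^{1,p}$. The result is

$$\int_\Omega\zeta'S_r(\nabla u)\partial_ru+\frac\zeta rS_\perp(\nabla u)(\nabla u)_\perp-\Big(\zeta'+\frac\zeta r\Big)\Phi(|\nabla u|)\,dx=\int_\Omega q\zeta\,\partial_ru\,dx .$$

Set

$$G(x,\xi):=(y'+\zeta'\xi_r)S_r(\xi)+\frac\zeta rS_\perp(\xi)\xi_\perp-\Big(\zeta'+\frac\zeta r\Big)\Phi(|\xi|)-\zeta\xi_r.$$

Adding the state equation tested with $y$, we obtain

$$\int_\Omega G(x,\nabla u)\,dx=(\bar q,q)+\int_\Omega\chi\,dx-\int_\Omega(1-q)(\chi+\zeta\partial_ru)\,dx.$$

The last integral vanishes for $q=\bar q$. Let $e=u-\bar u$. Since $(f,e)=(w,\partial_re)$, subtraction yields

$$\ell(q,u)=\int_\Omega R\,dx+\int_\Omega(1-q)(\chi+\zeta\partial_ru)\,dx, \tag{3.5}$$

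where $R:=G(x,\nabla u)-G(x,\nabla\bar u)-w\,\partial_re$.

Put $D:=|F(\nabla u)-F(\nabla\bar u)|^2$. As $\nabla\bar u$ is bounded, (2.1) shows that $D\sim|\nabla e|^p$ wherever $|\nabla e|$ exceeds a fixed positive number. We prove $|R|\lesssim D$ by examining the increments of the four summands of $G$.

1. The first summand is present only on $\operatorname{supp}y'\cup\operatorname{supp}\zeta'$. There $\nabla\bar u$ ranges over a compact set that avoids the origin and near which $S$ is smooth. The increment is
$$\big[(y'+\zeta'\bar u')\Phi''(\bar u')+\zeta'\sigma\big]\partial_re+O(D).$$
For small $|\nabla e|$ this is Taylor's formula. Otherwise it follows from the growth of $S$.

2. Both $S_\perp(\nabla\bar u)$ and $(\nabla\bar u)_\perp$ vanish. The second increment is therefore bounded by $c|S(\nabla u)-S(\nabla\bar u)||\nabla e|\lesssim D$.

3. By convexity,
$$0\le\Phi(|\nabla u|)-\Phi(|\nabla\bar u|)-\sigma\partial_re\le(S(\nabla u)-S(\nabla\bar u))\cdot\nabla e.$$
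The third increment is thus $-(\zeta'+\zeta/r)\sigma\partial_re+O(D)$.

4. The fourth increment is $-\zeta\partial_re$.

By (3.1) and (3.3), the coefficients of $\partial_re$ add up to $w$. Hence $|R|\lesssim D$.

By (3.2), the last integrand in (3.5) is nonnegative where $|\nabla e|\le1$. Elsewhere it is at least $-c|\nabla e|\ge-c'D$. It vanishes identically if $q=1$ for $|x|\in A$. Both assertions now follow from

$$\int_\Omega D\,dx\sim(q-\bar q,e)\le\|q-\bar q\|_2\|e\|_2.\qquad∎$$

**Theorem 3.3.** *Let Assumption 3.1 hold and let $0<\alpha<c_0^{-2}$. Then $(\bar q,\bar u)$ is the unique global solution of (P) with $u_d$ from (3.3).*

*Proof.* The form $\frac12a^2+\frac\alpha2b^2-\alpha c_0ab$ is positive definite. Apply (3.4) and Lemma 3.2. ∎

From here through Section 5, $\alpha$ and $u_d$ are as in Theorem 3.3.

## 4 Finite element discretization

For large $n\in\mathbb N$, let $j_n=\lceil n\ln n\rceil$ and $r_j=e^{-j/n}$ for $0\le j\le j_n$. The nodes

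$$r_j\big(\cos\tfrac{2\pi i}n,\ \sin\tfrac{2\pi i}n\big),\qquad 0\le i<n,$$

define rings of trapezoids. We cut each trapezoid along a diagonal, in a way that is invariant under rotation by $2\pi/n$.

The remaining central polygon has radius $r_{j_n}\sim1/n$. We fill it with any uniformly shape-regular triangulation that has no further nodes on its boundary. For instance, one can use concentric rings of $n,n-6,n-12,\dots$ nodes.

We call these meshes *polar*. They are shape regular with $h\sim1/n$, and hence admissible in [12]. They are refined towards the origin and are not quasi-uniform.

We need a one-parameter family of controls. Fix $g\in C_c^\infty(\frac15,\frac14)$ with $|\bar q|<1$ on $\operatorname{supp}g$ and $\int_0^1tg\,dt=-1$. For small $|\tau|$, the control $q^\tau:=\bar q+\tau g$ is admissible. Let $u^\tau$ be its state and $\sigma^\tau$ its radial flux. Then

$$\sigma^\tau(r)=\frac{r_*^2+2\tau-r^2}{2r}\qquad\text{on }A. \tag{4.1}$$

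Define $H_\tau\in C_c(\mathbb R)$ by

$$H_\tau(s):=t^2w(t)\,\psi(\sigma^\tau(t)),\qquad t=e^{-s},\ s>0,$$

and by zero for $s\le0$. The error of the midpoint rule is denoted by

$$E_n(H):=\frac1n\sum_{j\in\mathbb Z}H\Big(\frac{j-1/2}n\Big)-\int_{\mathbb R}H\,ds.$$

Finally, let $I_j=(r_j,r_{j-1})$ and $t_j=e^{-(j-1/2)/n}$.

**Lemma 4.1.** *There is a constant $C$ such that, for large $n$, for $|\tau|\le1/n$, and for both control discretizations,*

$$\bar J-\bar J_h\ge2\pi\alpha E_n(H_\tau)-C(n^{-2}+\Delta_n),$$

*where*

$$\Delta_n:=\frac1n\sum_{j:\ I_j\cap\operatorname{supp}w\ne\emptyset}\Big[\psi\big(\sigma^\tau(t_j)+Cn^{-2}\big)-\psi\big(\sigma^\tau(t_j)-Cn^{-2}\big)\Big].$$

*Proof. Step 1: a feasible pair.* Let $\rho$ be the Minkowski functional of the regular polygon $\Omega_h$, and let $c_n=\cos(\pi/n)$. The function $\rho$ is linear on each sector, with $|\nabla\rho|=1/c_n$. Moreover,

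$$\rho=|x|+O(h^2),\qquad \int_{\Omega_h}v(\rho)\,dx=2|\Omega_h|\int_0^1v(t)\,t\,dt,\qquad|\Omega_h|=\pi+O(h^2). \tag{4.2}$$

Write $\langle v\rangle_j=\int_{I_j}vt\,dt\big/\int_{I_j}t\,dt$. Let $Q=\langle q^\tau\rangle_j$ on $I_j$ and $Q=0$ on $(0,r_{j_n})$. Put

$$\Sigma(t)=-\frac1t\int_0^tsQ(s)\,ds.$$

Define the continuous function $U$ by

$$U(1)=0,\qquad U'=c_n\psi(c_n\langle\Sigma\rangle_j)\ \text{ on }I_j,\qquad U'=0\ \text{ on }(0,r_{j_n}).$$

Set $q_h=Q(\rho)$ and $u_h=U(\rho)$ in $\Omega_h$, and extend both by zero. Then $q_h$ is admissible and cellwise constant, and $u_h$ is a finite element function.

We claim that $u_h=u_h(q_h)$. Both $q_h$ and $\nabla u_h$ vanish in the central polygon, so the residual vanishes at its interior nodes. By symmetry, the residual takes the same value at all $n$ nodes of radius $r_j$, $1\le j\le j_n$. Outside the central polygon, the sum of the corresponding basis functions is $\phi_j(\rho)$, with a one-dimensional hat function $\phi_j$. By (4.2) and an integration by parts, the residual of this sum is

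$$2|\Omega_h|\int_{r_{j_n}}^1\big[c_n^{-1}\Phi'(U'/c_n)-\Sigma\big]\phi_j'\,t\,dt=0.$$

This proves the claim. Hence $\bar J_h\le J(q_h,u_h)$ for both discretizations.

*Step 2: the quadratic terms.* On each $I_j$, the difference $Q-q^\tau$ is $O(h)$ and has weighted mean zero. Since $r_{j_n}\sim h$, it follows that $t|\Sigma-\sigma^\tau|\lesssim h^2$ on $[0,1]$. Therefore

$$\begin{aligned}c_n\langle\Sigma\rangle_j&=\sigma+O(h)&&\text{on every }I_j,\\ c_n\langle\Sigma\rangle_j&=\sigma^\tau(t_j)+O(h^2)&&\text{if }I_j\text{ meets }\operatorname{supp}w.\end{aligned}\tag{4.3}$$

Next, for any fixed $C$,

$$\int_0^1\psi(\sigma+Ch)-\psi(\sigma-Ch)\,dt\lesssim h.$$

Outside $K$, this holds because $\psi$ is $C^1$ away from zero. On $K$, substitute $s=\sigma(t)$ and use $|\sigma'|\ge\frac12$. The resulting integral of $\psi(s+Ch)-\psi(s-Ch)$ telescopes.

As $\psi$ is increasing, we conclude that $U'-\bar u'$ and $(u^\tau)'-\bar u'$ are $O(h)$ in $L^1(0,1)$. Since $U'$ is uniformly bounded, we also have $u_h=U(|x|)+O(h^2)$ on $\Omega$. The central polygon has area $O(h^2)$. Altogether,

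$$\|u_h-\bar u\|_2+\|u^\tau-\bar u\|_2+\|q_h-\bar q\|_2+\|q^\tau-\bar q\|_2\lesssim h. \tag{4.4}$$

*Step 3: the linear term.* We split

$$\ell(q_h,u_h)=\ell(q^\tau,u^\tau)+(\bar q,q_h-q^\tau)-(f,u_h-u^\tau).$$

The first term is $O(h^2)$ by (4.4) and the second assertion of Lemma 3.2. By (4.2) and the mean value property of $Q$, the second term is

$$2\pi\int_0^1\bar q\,(Q-q^\tau)\,t\,dt+O(h^2)=O(h^2).$$

For the third term we use $\int_{I_j}wt\,dt=n^{-1}t_j^2w(t_j)+O(h^3)$ and (4.3). This gives

$$\begin{aligned}(f,u_h-u^\tau)&=2\pi\int_0^1w\,\big(U'-\psi(\sigma^\tau)\big)\,t\,dt+O(h^2)\\&=2\pi E_n(H_\tau)+O(h^2+\Delta_n).\end{aligned}$$

Insert these estimates and (4.4) into (3.4), and use Theorem 3.3. ∎

We evaluate $E_n$ by Poisson summation. Let $\hat H(\lambda)=\int He^{-i\lambda s}\,ds$. If $H\in C_c(\mathbb R)$ and the series below converges absolutely, then

$$E_n(H)=\sum_{k\ne0}(-1)^k\hat H(2\pi kn). \tag{4.5}$$

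## 5 Lower bounds on polar meshes

We first show that order one is optimal even among isotropic operators. Let $\Phi_0$ be the potential of (1.2).

**Theorem 5.1** (Optimality of first order). *Let $p>1$ and $\varepsilon\ge0$. Let $\Omega$ be the unit disc with its polar meshes, and let $q_a=-1$, $q_b=1$. For each of the statements below there are an isotropic $S$ with potential $\Phi$, a number $\alpha>0$, and $u_d\in C^1(\overline\Omega)$, such that (P) has the unique optimal control $\bar q\in C^\infty(\overline\Omega)$ and the statement holds for both discretizations.*

(i) *For a prescribed positive function $\eta$ with $\eta(h)\to0$ as $h\to0$,*

$$\limsup_{n\to\infty}\frac{\bar J-\bar J_h}{h\,\eta(h)}=\infty.$$

(ii) *For $n=4^k$ and all large $k$, we have $\bar J-\bar J_h\ge ch|\ln h|^{-2}$ with $c>0$.*

(iii) *For a prescribed $\theta\in(0,1)$, we have $\Phi''-\Phi_0''\in C^{0,\theta}$, and $\bar J-\bar J_h\ge ch^{1+\theta}$ with $c>0$ for $n=4^k$ and all large $k$.*

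*In each case $\Phi'-\Phi_0'$ has compact support in $\mathbb R\setminus\{0\}$, and its $C^1$-norm can be made arbitrarily small. If $p\le2$ or $\varepsilon>0$, Assumption 2.2 holds.*

*Proof.* Let $n_k$ be positive integers with $n_{k+1}\ge4n_k$. Let $a_k>0$ be nonincreasing and summable, with $a_kn_k\to\infty$. Then

$$W(s):=-\sum_{l\ge1}\frac{a_l}{n_l}\cos(2\pi n_ls)$$

is of class $C^1$.

Choose a compact interval $I\subset(\frac14,r_*)$ of positive length on which $0<\sigma\le s_0$. Choose a smooth $b\ge0$ with $\int b=1$, supported in the interior of $-\ln I$. Define an odd function $\omega\in C^1_c(\mathbb R)$, supported in $\pm\sigma(I)$, by

$$t^2\sigma'(t)\,\omega(\sigma(t))=(bW)(-\ln t),\qquad t\in I.$$

Let $\psi_0=(\Phi_0')^{-1}$ and $\psi=\psi_0+\gamma\omega$ with small $\gamma>0$. Then $\psi'>0$ away from zero, and $\Phi':=\psi^{-1}$ defines an isotropic field. The difference $\Phi'-\Phi_0'$ is supported in $\pm\psi_0(\sigma(I))$ and tends to zero in $C^1$ as $\gamma\to0$. The assertion on Assumption 2.2 is Lemma 2.3(ii).

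Assumption 3.1 holds with $Z=\{0\}\cup\pm\sigma(I)$ and any $\zeta\in C_c^\infty(\frac14,r_*)$ that equals one near $I$. With this choice, $w=\sigma'$ on $I$, and $w=0$ near the rest of $\sigma^{-1}(Z)$. We take $\tau=0$. Then $\Delta_n\lesssim n^{-2}$ and $H_0-\gamma bW\in C_c^\infty(\mathbb R)$. Lemma 4.1 gives

$$\bar J-\bar J_h\ge2\pi\alpha\gamma E_n(bW)-Cn^{-2}.$$

Let $n=n_k$ and $e_l:=E_n(b\cos(2\pi n_l\,\cdot))$. The following estimates are uniform in $l$.

- For $l<k$, formula (4.5) and the decay of $\hat b$ give $e_l=O(n^{-2})$, because $|jn\pm n_l|\ge|j|n/2$ for $j\ne0$.
- For $l=k$, the cosine equals $-1$ at all midpoints, so $e_k=-1+O(n^{-2})$.
- For $l>k$, we have $|e_l|\le1+O(n^{-2})$, because $b\ge0$.

Since $\sum_{l>k}a_l/n_l\le a_k/(3n_k)$, we obtain $E_n(bW)\ge\frac23a_k/n_k-Cn_k^{-2}$. Thus

$$\bar J-\bar J_h\ge c\,a_kh\qquad\text{for }n=n_k\text{ and all large }k.$$

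For (i), take $a_k=k^{-2}$ and choose $n_k$ so large that $\eta(h)\le k^{-3}$ on the corresponding mesh. For (ii), take $a_k=k^{-2}$ and $n_k=4^k$. For (iii), take $a_k=4^{-k\theta}$ and $n_k=4^k$. In this last case $W'$ is a Weierstrass function of class $C^{0,\theta}$, and $\Phi''-\Phi_0''$ inherits this regularity. ∎

For $p>2$, the degeneracy of the $p$-Laplacian reduces the order without any perturbation of the operator.

**Theorem 5.2** (Lower bound for the $p$-Laplacian). *Let $p>2$ and $S(\xi)=|\xi|^{p-2}\xi$. Let $\Omega$ be the unit disc and $q_a=-1$, $q_b=1$. There are $\alpha>0$, $u_d\in C^1(\overline\Omega)$ and $c>0$ such that, on all sufficiently fine polar meshes and for both discretizations,*

$$\bar J-\bar J_h\ge c\,h^{\frac p{p-1}}.$$

*The solution $(\bar q,\bar u)$ of (P) is unique. Both $\bar q$ and $S(\nabla\bar u)$ are $C^\infty$ on $\overline\Omega$, and $F(\nabla\bar u)\in W^{1,2}(\Omega)$. If $p<3$, then also $\bar u\in W^{2,2}(\Omega)$.*

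*Proof.* Here $\psi(s)=\operatorname{sgn}(s)|s|^\beta$ with $\beta=1/(p-1)\in(0,1)$. Take $Z=\{0\}$ and $\zeta\in C_c^\infty(A)$ equal to one near $r_*$. Then $w(r_*)=\sigma'(r_*)=-1$.

Uniqueness follows from Theorem 3.3. The flux $\sigma x/|x|$ is smooth. The other regularity statements follow from $|\bar u'|=|\sigma|^\beta$ and $|F(\nabla\bar u)|=|\sigma|^{p'/2}$, since the zeros of $\sigma$ are simple.

By (4.1), for small $|\tau|$ the only positive zero of $\sigma^\tau$ is $e^{-s_\tau}$, where

$$s_\tau=-\tfrac12\ln(r_*^2+2\tau).$$

Hence

$$H_\tau(s)=-b_\tau(s)\operatorname{sgn}(s-s_\tau)|s-s_\tau|^\beta.$$

Here $b_\tau(s)$ is smooth in $(\tau,s)$ and supported in a fixed compact $s$-interval. Moreover, $\kappa_\tau:=b_\tau(s_\tau)\to r_*^{2+\beta}>0$ as $\tau\to0$.

The function

$$H_\tau'(s)+\beta\kappa_\tau|s-s_\tau|^{\beta-1}e^{-|s-s_\tau|}$$

is bounded in $W^{1,1}(\mathbb R)$ uniformly in $\tau$, so its Fourier transform is $O(|\lambda|^{-1})$. The transform of $|s|^{\beta-1}e^{-|s|}$ is $2\Gamma(\beta)\operatorname{Re}(1+i\lambda)^{-\beta}$. Consequently, as $|\lambda|\to\infty$,

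$$\hat H_\tau(\lambda)=2i\kappa_\tau\Gamma(1+\beta)\cos\tfrac{\pi\beta}2\;e^{-i\lambda s_\tau}\frac{\operatorname{sgn}\lambda}{|\lambda|^{1+\beta}}+O(\lambda^{-2}).$$

Formula (4.5) now gives, uniformly in $\tau$,

$$E_n(H_\tau)=\frac{4\kappa_\tau\Gamma(1+\beta)\cos\frac{\pi\beta}2}{(2\pi n)^{1+\beta}}\sum_{k\ge1}\frac{(-1)^k\sin(2\pi kns_\tau)}{k^{1+\beta}}+O(n^{-2}).$$

Since $|ds_\tau/d\tau|>1$, we can choose $|\tau|\le1/n$ with $ns_\tau\in\mathbb Z-\frac14$. The series then equals

$$1-3^{-1-\beta}+5^{-1-\beta}-\dots>0.$$

Thus $E_n(H_\tau)\ge cn^{-1-\beta}$ for large $n$.

For this $\tau$, every index $j$ occurring in $\Delta_n$ satisfies

$$|\sigma^\tau(t_j)|\gtrsim\frac{|j-\frac12-ns_\tau|}n\ge\frac1{4n}.$$

By the mean value theorem,

$$\Delta_n\lesssim n^{-3}\sum_{1\le i\le Cn}(i/n)^{\beta-1}\lesssim n^{-2}.$$

Since $1+\beta=p'<2$, Lemma 4.1 completes the proof. ∎

**Remark 5.3.** Second-order convergence of the cost thus fails for the $p$-Laplacian for every $p>2$. Moreover, no exponent larger than one is valid for all $p$. The loss is not visible in the natural distance: for the control $\bar q$, the squared error in that distance is $O(h^2)$ by [12, Lemma 7.6.2]. The discrete problem can move the ridge $|x|=r_*$ by a fraction of a cell at a cost of $O(h^2)$, and it gains $ch^{p'}$ by doing so.

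## 6 Lower bounds on arbitrary meshes

We now show that, for $p\le2$, the first-order barrier depends neither on symmetry nor on the mesh.

Let $\Omega$, $\alpha$, $q_a$, $q_b$ be arbitrary as in Section 1, and let $p\le2$. We use the fields $S_m$ from (2.3), which in general have no potential, and a constant target $u_d\equiv M$. The optimal value of (P) is denoted by $\bar J(m)$.

Let $v$ and $u$ be the states of one control for the parameters $m$ and $m+\tilde m$, respectively. For all test functions $\varphi$,

$$(S_m(\nabla v)-S_m(\nabla u),\nabla\varphi)=(\tilde m(\nabla u)S_0(\nabla u),\nabla\varphi). \tag{6.1}$$

Choosing $\varphi=v-u$ and using (2.1) and (2.2), we find

$$\|v-u\|_2+\|\nabla(v-u)\|_p\lesssim\|\tilde m\|_\infty. \tag{6.2}$$

The same estimate holds for discrete states. In particular, the continuous and discrete optimal values are continuous on $\mathcal M$.

**Lemma 6.1.** *One can choose $B$, $\delta$ and $M$ so that the following holds. Let $m,\,m+\tilde m\in\mathcal M$ and $0\le\tilde m\le t$. Suppose that $\tilde m=t$ on a Borel set $E\subset B$ with $|E|\ge|B|/2$. Then*

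$$\bar J(m+\tilde m)\ge\bar J(m)+t.$$

*Proof.* Let $u_0$ be the state for $S_0$ and $q\equiv q_b$, and let $\mu>0$ be its mean value. Fix $B$ with

$$\overline B\subset\Big\{0<|\xi|<\frac{\mu}{2\operatorname{diam}\Omega}\Big\}.$$

We take $\delta$ small enough for Lemma 2.3, and $M\ge2L$. All constants below are independent of $\delta$ and $M$. Let $(q,u)$ be optimal for $S:=S_{m+\tilde m}$.

*Step 1: $q$ is close to $q_b$.* Let $u_b$ be the state for $S$ and $q_b$. By comparison, $u\le u_b$. Optimality gives

$$\big(M-\tfrac12(u+u_b),\,u_b-u\big)\le\tfrac\alpha2q_b^2|\Omega|,$$

so $\|u_b-u\|_1\lesssim1/M$. By (2.1) and (2.2), also $\|\nabla(u_b-u)\|_p^2\lesssim1/M$. Testing both equations with the distance to the boundary, we get

$$\int_\Omega(q_b-q)\operatorname{dist}(x,\partial\Omega)\,dx\le\|S(\nabla u_b)-S(\nabla u)\|_1\lesssim M^{-(p-1)/2}.$$

Since $0\le q_b-q\le q_b-q_a$, it follows that

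$$\|q_b-q\|_2\to0\quad\text{as }M\to\infty,\text{ uniformly on }\mathcal M. \tag{6.3}$$

By (6.2), $\|u_b-u_0\|_2\lesssim\delta$. Hence $\max u\ge\mu/2$ for small $\delta$ and large $M$.

*Step 2: $\nabla u$ lies in $E$ on a set of fixed measure.* By Lemma 2.3, $u\in C^1(\Omega)\cap W^{2,2}(\Omega)$. On the open set $O=\{\nabla u\in B\}$ we have

$$-\sum_{i,j}\partial_iS_j(\nabla u)\,\partial_{ij}u=q,$$

with continuous, uniformly elliptic coefficients. Linear regularity theory [11, Lemma 9.16] gives $u\in W^{2,s}_{\rm loc}(O)$ for all $s<\infty$.

For each $\xi\in B$, the function $u-\xi\cdot x$ attains its maximum over $\overline\Omega$ at an interior point, because $\max u\ge\mu/2$. At such a point $\nabla u=\xi$. Let $\Gamma_u\subset O$ be the set of all these points. Almost everywhere on $\Gamma_u$ we have $\nabla^2u\le0$, and the equation then yields $|\nabla^2u|\lesssim q_b$.

The area formula is valid for maps in $W^{1,s}$ with $s>d$; see [13]. Therefore

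$$|E|\le\int_{\Gamma_u\cap\{\nabla u\in E\}}|\det\nabla^2u|\,dx\lesssim|\{\nabla u\in E\}|.$$

Since $0\notin\overline B$, there is $c_1>0$ with

$$\int_\Omega\tilde m(\nabla u)|\nabla u|^p\,dx\ge c_1t. \tag{6.4}$$

*Step 3: comparison of the costs.* Let $v$ be the state for $S_m$ and $q$, and let $e=v-u$. By convexity of $|\cdot|^p$,

$$(S_0(\eta)-S_0(\xi))\cdot\xi=|\eta|^p-|\xi|^p-S_0(\eta)\cdot(\eta-\xi)\le(p-1)S_0(\eta)\cdot(\eta-\xi).$$

We test (6.1) with $u$. Using $\|S_m-S_0\|_{C^1}\lesssim\delta$, the bound $|\nabla u|\le L$, (6.2) and (6.4), we obtain

$$c_1t\le(p-1)(S_m(\nabla v),\nabla e)+C\delta\|\nabla e\|_1\le(p-1)(q,e)+C'\delta t.$$

Fix $\delta$ with $C'\delta\le c_1/2$. Then $(q,e)\ge c_1t/2$. By (6.2) and (6.3), this implies $q_b\int_\Omega e\,dx\ge c_1t/4$ for large $M$. Hence

$$\bar J(m+\tilde m)-\bar J(m)\ge J(q,u)-J(q,v)=\big(M-\tfrac12(u+v),\,e\big)\ge\Big(\frac{c_1M}{4q_b}-C\Big)t.$$

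The right-hand side is at least $t$ for large $M$. ∎

**Theorem 6.2** (Generic optimality of first order). *Let $1<p\le2$ and $p\ge\frac{2d}{d+2}$. Let $\mathcal M$ and $u_d\equiv M$ be as in Lemma 6.1. Fix a sequence of triangulations with $N_k\to\infty$ cells, one of the two control discretizations, and positive numbers $\eta_k\to0$. Denote the discrete optimal values by $\bar J_k(m)$. Then*

$$\limsup_{k\to\infty}\frac{|\bar J(m)-\bar J_k(m)|}{\eta_k\,N_k^{-1/d}}=\infty$$

*for all $m$ in a dense $G_\delta$ subset of $\mathcal M$ with respect to the $C^1$-norm. Every $S_m$, $m\in\mathcal M$, satisfies Assumptions 2.1 and 2.2.*

*Proof.* The last assertion follows from Lemma 2.3(iii). Put $D_k=\bar J-\bar J_k$. The sets

$$\mathcal G_i=\{m\in\mathcal M:\ |D_k(m)|>i\,\eta_kN_k^{-1/d}\text{ for some }k\ge i\}$$

are open. Since $\mathcal M$ is an open ball in a Banach space, by Baire's theorem it suffices to show that each $\mathcal G_i$ is dense.

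Let $m\in\mathcal M$ and let $\gamma>0$ be small. Choose $k\ge i$ with $i\eta_k<\gamma/2$, and let $(q_k,u_k)$ solve the $k$-th discrete problem for $S_m$. The set $X$ of values of $\nabla u_k$ in $B$ has at most $N_k$ elements. Put

$$Y=X\cup(\mathbb R^d\setminus B),\qquad r=\kappa N_k^{-1/d},\qquad t=\gamma N_k^{-1/d}.$$

The part of $B$ within distance $3r$ of $Y$ has measure at most $C(\kappa^d+\kappa)$. We fix $\kappa>0$, depending only on $B$, so that this is at most $|B|/2$.

Let $\tilde m$ be $t$ times the mollification, at radius $r$, of the indicator function of $\{\operatorname{dist}(\cdot,Y)>2r\}$. Then $0\le\tilde m\le t$ and $\tilde m=0$ on $Y$. Moreover, $\tilde m=t$ on at least half of $B$, and $\|\tilde m\|_{C^1}\lesssim\gamma$. In particular, $m+\tilde m\in\mathcal M$ for small $\gamma$.

Because $\tilde m(\nabla u_k)=0$, the pair $(q_k,u_k)$ also satisfies the discrete state equation for $S_{m+\tilde m}$. Hence $\bar J_k(m+\tilde m)\le\bar J_k(m)$. Together with Lemma 6.1, this gives

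$$D_k(m+\tilde m)-D_k(m)\ge t.$$

One of the two values on the left has modulus at least $t/2>i\eta_kN_k^{-1/d}$. So $m$ or $m+\tilde m$ belongs to $\mathcal G_i$. As $\gamma$ was arbitrarily small, $\mathcal G_i$ is dense. ∎

**Remark 6.3.** On quasi-uniform meshes, $N_k^{-1/d}\sim h_k$. For $p\le2$, the factor $h$ in (1.3) therefore cannot be replaced by any fixed function that is $o(h)$. This holds on every domain admitted in [12] and every quasi-uniform sequence of meshes. Theorem 6.2 also allows graded and anisotropic meshes. However, the meshes are fixed before $m$ is chosen, so meshes adapted to the operator are not covered.
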